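# A Sharp Oversampling Threshold for CUR Time Integration of Random PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** CUR, or cross, integrators advance a low-rank solution of a matrix differential equation while evaluating only a few entries of each update. They are stabilized by oversampling. We determine how much oversampling is needed, in the worst case, to keep errors from compounding. We assume that the columns evolve independently, as the samples of a random PDE do, and that the full-order scheme is stable in the Euclidean norm. The threshold is twice the rank $r$.

With $2r$ random rows per step, and a basis taken from columns integrated without truncation, the mean-square error is controlled by the sum over time steps of the squared best rank-$r$ errors of the full-order solution. No tangent-space condition is needed. The number of untruncated columns grows with the coherence of the solution or, if a small fraction of the samples may be excluded, with the number of steps instead. Conversely, for $1<\alpha<2$ and large $r$, every integrator that reads on average $\alpha r$ entries per column of each update amplifies the mean-square error by nearly $1/(\alpha-1)$ per step on some stable affine problem. This rate is sharp. The sampling law for $2r$ rows is nonconstructive, and an explicit law uses $14r$ rows.

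## 1. Introduction

Solving a random partial differential equation (PDE) for $s$ samples on $n$ grid points produces an $n\times s$ matrix at every time step. This matrix is often close to one of small rank $r$. For nonlinear equations, exploiting the low rank requires avoiding the evaluation of all $ns$ entries of the update. The CUR integrator of Donello et al. [1] does so by rebuilding each update from a few rows and columns. Palkar and Babaee [2] argued that oversampling is essential to its stability. They proposed to oversample only the row-column intersection, so that the extra cost need not grow with $n$ or $s$.

Their error bound concerns a single approximation. In an integrator, the error of each approximation enters the data of the next, and a modest constant may be raised to the number of steps. Two questions therefore remain. Can a CUR integrator be proved accurate from the stability of the full-order scheme and the singular value decay of its solution? If so, how many entries must it evaluate?

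### 1.1. Oversampling in CUR Decompositions

Deterministic CUR bounds involve norms of pseudoinverses of sampled bases [2, 3], and oversampling reduces these norms [4]. Peherstorfer, Drmač and Gugercin [5] showed that random oversampling controls the amplification of noise in empirical interpolation. Klishin, Kutz and Manohar [6] study the same instability as a double descent phenomenon and leave its compounding in time for further work.

For one least-squares problem, $O(r)$ well-chosen random rows give a quasi-optimal error [7], and volume sampling gives unbiased estimators [8]. The factor $1/(\alpha-1)$ that appears below is the familiar variance factor of least squares with $\alpha r$ Gaussian observations [9].

### 1.2. Error Bounds for Low-Rank Integrators

The standard robust bounds for dynamical low-rank approximation assume that the right-hand side is almost tangent to the rank-$r$ manifold near the solution [10, 11]. So does the convergence theory for its interpolatory version [12]. This assumption does not follow from the decay of the singular values. Rank control for thresholding and step-truncation schemes, which are not based on entry sampling, is studied in [13, 14].

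The closest precedent for our choice of basis is the method of Billaud-Friess and Nouy [15]. They span time-dependent reduced spaces by full-order trajectories, and they use Galerkin projection with an a posteriori estimate.

### 1.3. Contributions

We consider schemes that advance each column independently and amplify perturbations by at most a factor $\rho$ per step. Let $\tau_k$ be the best rank-$r$ Frobenius error of the full-order solution at step $k$.

1. **Convergence.** We give a randomized CUR integrator whose mean-square error after $N$ steps is at most $C\sum_k\rho^{2(N-k)}\tau_k^2$, outside an event of probability $\delta$. Here $C=15(r+1)$ with $2r$ rows per step, and $C=30$ with $3r$ rows. It also integrates $O(\nu r\log(rN/\delta))$ full columns, where $\nu$ is the coherence of the solution. If a fraction $\theta$ of the samples may be excluded, $\nu$ can always be replaced by $N/\theta$.
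2. **A matching lower bound.** For $1<\alpha<2$, the best worst-case amplification per step with $\alpha rs$ entries of each update tends to $1/(\alpha-1)$ as $r\to\infty$. The lower bound covers adaptive, nonlinear and randomized integrators, even if they are given the dominant subspace. Consequently, oversampling whose cost does not grow with $s$ cannot guarantee stability at large rank.
3. **Two separations.** Every deterministic integrator that reads at most a fixed fraction, less than one, of each update is exponentially unstable on some stable problem. So is fixed-rank SVD truncation, on a problem where the proposed integrator is accurate.

In §2 we present the integrator, its error analysis and the lower bound. In §3 we treat the Allen–Cahn equation and prove the two separations. We conclude in §4. The Appendix constructs the sampling law.

## 2. Methodology

### 2.1. Preliminaries

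We write $\mathbf A(\mathbf p,:)$ and $\mathbf A(:,\mathbf s)$ for the rows and columns with indices $\mathbf p$ and $\mathbf s$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $\mathbf U\in\mathbb R^{n\times r}$ with orthonormal columns, we set $\Pi=\mathbf U\mathbf U^{\mathrm T}$ and $\Pi^\perp=\mathbf I-\Pi$.

**Definition 2.1 (Sampling projector).** A sampling projector for $\mathbf U$ with $m$ rows and variance $\gamma$ is a random linear map $\mathcal P\mathbf x=\mathbf U\mathbf B\,\mathbf x(\mathbf p)$, where $\mathbf p$ has at most $m$ indices, such that

$$
\mathcal P\mathbf U=\mathbf U,\qquad \mathbb E\,\mathcal P=\Pi,\qquad \mathbb E\|\mathcal P\mathbf w\|^2\le\gamma\|\mathbf w\|^2\quad\text{whenever }\Pi\mathbf w=0. \tag{2.1}
$$

### 2.2. Problem setup

Discretizing a random PDE in space, time and the random parameters gives the full-order model (FOM)

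$$
\mathbf a_j^{k+1}=\Phi_{k,j}(\mathbf a_j^k),\qquad j=1,\dots,s,\quad k=0,\dots,N-1,
$$

where $\mathbf a_j^k\in\mathbb R^n$ is column $j$ of $\mathbf A^k$. We abbreviate this as $\mathbf A^{k+1}=\Phi_k(\mathbf A^k)$. The maps may be nonlinear and may come from a one-step method of any order. We measure cost by the number of entries of $\Phi_k$ that are evaluated. For an explicit method with a local stencil, each entry involves only a few entries of the argument.

Our only assumption on the maps is stability about the solution:

$$
\|\Phi_{k,j}(\mathbf x)-\Phi_{k,j}(\mathbf a_j^k)\|\le\rho\,\|\mathbf x-\mathbf a_j^k\|\qquad\text{for all }\mathbf x,\ k,\ j. \tag{2.2}
$$

The constant $\rho$ can be $1+O(\Delta t)$ uniformly in the mesh, even when the spatial operator is stiff (see §3.1).

### 2.3. Unbiased row sampling

By (2.1), $\mathbb E\|\mathcal P\mathbf x\|^2\le\|\Pi\mathbf x\|^2+\gamma\|\Pi^\perp\mathbf x\|^2$. An oblique projector has norm greater than one, but a random one with $\gamma\le1$ is nonexpansive in mean square. The next two lemmas supply such projectors.

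**Lemma 2.2.** For every $\mathbf U$ and every $m\ge r$, there is a sampling projector with $m$ rows and variance $\gamma=r/(m-r+1)$.

The proof is in the Appendix. It combines volume-sampling identities, in the spirit of [8, 16, 17], with a minimax argument. The constant is the one in the column selection bound of Guruswami and Sinop [16]. We do not claim a fast sampler for this law. The following alternative uses a debiasing correction of the kind found in [18].

**Lemma 2.3.** For $r\ge2$, a sampling projector with $14r$ rows and variance $1/2$ can be drawn in polynomial time.

*Proof.* By [7, Theorem 1.1, Eq. (2)], a polynomial-time procedure draws $m_1\ge r$ rows and weights, depending only on $\mathbf U$, whose weighted least-squares projector $\mathcal P_1$ satisfies

$$
\mathbb E\|\mathbf x-\mathcal P_1\mathbf x\|^2\le\Big(1+\big(1-\sqrt{(r-1)/m_1}\big)^{-2}\Big)\|\Pi^\perp\mathbf x\|^2 .
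$$

For $m_1=4r$ the factor is at most $5$. Independently draw $10r$ i.i.d. rows $i_t$ with probabilities $\|\mathbf U(i,:)\|^2/r$, and set

$$
\mathcal G\mathbf y=\frac1{10}\sum_{t=1}^{10r}\frac{\mathbf U\,\mathbf U(i_t,:)^{\mathrm T}\,y_{i_t}}{\|\mathbf U(i_t,:)\|^2},\qquad \mathcal P=\mathcal P_1+\mathcal G(\mathbf I-\mathcal P_1).
$$

Then $\mathbb E\mathcal G=\Pi$ and $\mathbb E\|(\mathcal G-\Pi)\mathbf y\|^2\le\|\mathbf y\|^2/10$. Since $\mathcal P=\Pi+(\mathcal G-\Pi)(\mathbf I-\mathcal P_1)$, conditions (2.1) hold with $\gamma=5/10$. ∎

### 2.4. CUR time integration with anchor columns

We choose $M$ columns once and call them anchors. They are advanced by the FOM and never truncated. The basis is computed from them alone, so errors in the reduced solution cannot affect it.

**Algorithm 1 (Anchored CUR integrator).**

*Input:* $\mathbf A^0$, the rank $r$, the number of rows $m$, and a list $\mathbf s$ of $M$ column indices, possibly with repetitions.

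Set $\hat{\mathbf A}^0=\mathbf A^0$ and $\mathbf C^0=\mathbf A^0(:,\mathbf s)$. For $k=0,\dots,N-1$:

1. Advance $\mathbf C^k$ by the FOM to obtain $\mathbf C^{k+1}=\mathbf A^{k+1}(:,\mathbf s)$.
2. Let $\mathbf U_{k+1}$ contain $r$ leading left singular vectors of $\mathbf C^{k+1}$.
3. Draw a fresh sampling projector $\mathcal P_{k+1}$ for $\mathbf U_{k+1}$, with data $(\mathbf p,\mathbf B)$.
4. Evaluate $\mathbf R=\Phi_k(\hat{\mathbf A}^k)(\mathbf p,:)$ and store $\hat{\mathbf A}^{k+1}=\mathbf U_{k+1}(\mathbf B\mathbf R)$ in factored form.

A step evaluates at most $nM+ms$ entries, and

$$
\hat{\mathbf A}^{k+1}=\mathcal P_{k+1}\Phi_k(\hat{\mathbf A}^k). \tag{2.3}
$$

### 2.5. Error analysis

We first bound the error for arbitrary bases. The result applies, in particular, to any fixed choice of anchors.

**Theorem 2.4.** Assume (2.2). Let $\mathbf U_1,\dots,\mathbf U_N$ be fixed bases with independent sampling projectors of variance $\gamma$. Let $\hat{\mathbf A}^k$ follow (2.3) from $\hat{\mathbf A}^0=\mathbf A^0$. For a fixed set $G$ of columns, put

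$$
\epsilon_k=\|\Pi_k^\perp\mathbf A^k(:,G)\|_F,\qquad \mathcal E_k^2=\mathbb E\|(\hat{\mathbf A}^k-\mathbf A^k)(:,G)\|_F^2 .
$$

Then

$$
\mathcal E_N^2\le\frac1{1-\gamma}\sum_{k=1}^N\rho^{2(N-k)}\epsilon_k^2\qquad\text{if }\gamma<1, \tag{2.4}
$$

$$
\mathcal E_N\le\sqrt{1+\gamma}\,\sum_{k=1}^N(\rho\sqrt\gamma)^{N-k}\epsilon_k\qquad\text{if }\gamma\ge1. \tag{2.5}
$$

*Proof.* Fix a column and condition on the first $k$ steps. Write $\mathcal P$ and $\Pi$ for the projectors at step $k+1$, and set

$$
\mathbf x=\Phi_k(\hat{\mathbf a}^k),\qquad \mathbf d=\mathbf x-\mathbf a^{k+1},\qquad \mathbf z=\Pi^\perp\mathbf x,\qquad \mathbf w=\Pi^\perp\mathbf a^{k+1}.
$$

The new error is $\Pi\mathbf d+\mathcal P\mathbf z-\mathbf w$. The vector $\mathbf w$ is orthogonal to the other two terms, and $\mathbb E\mathcal P\mathbf z=0$. Since $\Pi^\perp\mathbf d=\mathbf z-\mathbf w$,

$$
\begin{aligned}
\mathbb E\|\hat{\mathbf a}^{k+1}-\mathbf a^{k+1}\|^2
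&\le\|\mathbf d\|^2-\|\mathbf z-\mathbf w\|^2+\gamma\|\mathbf z\|^2+\|\mathbf w\|^2\\
&=\|\mathbf d\|^2+2\mathbf z^{\mathrm T}\mathbf w-(1-\gamma)\|\mathbf z\|^2 .
\end{aligned} \tag{2.6}
$$

If $\gamma<1$, the last two terms sum to at most $\|\mathbf w\|^2/(1-\gamma)$. By (2.2), $\|\mathbf d\|\le\rho\|\hat{\mathbf a}^k-\mathbf a^k\|$. Summing over $G$ and taking expectations gives

$$
\mathcal E_{k+1}^2\le\rho^2\mathcal E_k^2+\frac{\epsilon_{k+1}^2}{1-\gamma},
$$

and (2.4) follows.

If $\gamma\ge1$, write the new error as $\mathcal P\mathbf d+(\mathcal P\mathbf w-\mathbf w)$. The two terms have mean squares at most $\gamma\|\mathbf d\|^2$ and $(1+\gamma)\|\mathbf w\|^2$. Minkowski's inequality gives $\mathcal E_{k+1}\le\rho\sqrt\gamma\,\mathcal E_k+\sqrt{1+\gamma}\,\epsilon_{k+1}$, and (2.5) follows. ∎

With Lemma 2.2, $\rho=1$ and $\epsilon_k\le\epsilon$, the bounds are as follows.

| Rows per step | Variance $\gamma$ | Bound on $\mathcal E_N$ |
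|---|---|---|
| $r\le m\le 2r-2$ | $r/(m-r+1)>1$ | $\sqrt2\,N\gamma^{N/2}\epsilon$ |
| $2r-1$ | $1$ | $\sqrt2\,N\epsilon$ |
| $2r$ | $r/(r+1)$ | $\sqrt{(r+1)N}\,\epsilon$ |
| $3r$ | below $1/2$ | $\sqrt{2N}\,\epsilon$ |

We next relate $\epsilon_k$ to the singular values of the solution. Let $\mathbf L^k$ be a best rank-$r$ approximation of $\mathbf A^k$, and let $\tau_k=\|\mathbf A^k-\mathbf L^k\|_F$. Let the columns of $\mathbf Y^k$ be an orthonormal basis of the row space of $\mathbf L^k$. The use of coherence to analyze uniformly sampled columns is standard [19].

**Theorem 2.5.** Assume (2.2), and consider either of two cases.

- **(a)** $\nu=\frac sr\max_{k,j}\|\mathbf Y^k(j,:)\|^2$, and $G$ contains all columns.
- **(b)** $\nu=N/\theta$ for any $\theta\in(0,1)$, and $G$ is a suitable set of at least $(1-\theta)s$ columns, determined by the FOM solution, $r$ and $\theta$.

Run Algorithm 1 with variance $\gamma<1$ and with $M\ge8\nu r\log(rN/\delta)$ anchors drawn independently and uniformly. Then there is an event $\Omega$, depending only on the anchors, such that $\mathbb P(\Omega)\ge1-\delta$ and

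$$
\mathbb E\Big[\mathbf 1_\Omega\,\|(\hat{\mathbf A}^N-\mathbf A^N)(:,G)\|_F^2\Big]\le\frac{15}{1-\gamma}\sum_{k=1}^N\rho^{2(N-k)}\tau_k^2 . \tag{2.7}
$$

*Proof.* For $1\le k\le N$ we choose a diagonal matrix $\mathbf W_k$ with entries in $[0,1]$, equal to one on $G$. We require that an orthonormal basis $\tilde{\mathbf Y}^k$ of the row space of $\mathbf L^k\mathbf W_k$ have squared row norms at most $\nu r/s$.

In case (a), take $\mathbf W_k=\mathbf I$. For case (b) we use [20, Lemma 1]: for any matrix with at most $r$ columns and any $u>0$, multiplying at most $r/u$ rows by suitable weights in $[0,1]$ makes all leverage scores at most $u$. Apply it to $\mathbf Y^k$ with $u=rN/(\theta s)$. At most $\theta s/N$ indices are reweighted for each $k$. Let $G$ consist of the indices that are never reweighted.

The matrix $\frac sM\tilde{\mathbf Y}^k(\mathbf s,:)^{\mathrm T}\tilde{\mathbf Y}^k(\mathbf s,:)$ has mean $\mathbf I$. It is a sum of independent positive semidefinite terms of norm at most $\nu r/M$. By the matrix Chernoff inequality [21], its smallest eigenvalue is below $1/2$ with probability at most $re^{-M/(8\nu r)}\le\delta/N$. Let $\Omega$ be the event that this happens for no $k$.

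Fix $k$, omit it from the notation, and set $\mathbf E=\mathbf A-\mathbf L$. The basis is optimal for $\mathbf A(:,\mathbf s)$, so $\|\Pi^\perp\mathbf A(:,\mathbf s)\|_F\le\|\mathbf E(:,\mathbf s)\|_F$. Hence $\|\Pi^\perp\mathbf L(:,\mathbf s)\|_F\le2\|\mathbf E(:,\mathbf s)\|_F$. On $\Omega$,

$$
\|\Pi^\perp\mathbf L(:,G)\|_F^2\le\|\Pi^\perp\mathbf L\mathbf W\|_F^2\le\frac{2s}M\|\Pi^\perp(\mathbf L\mathbf W)(:,\mathbf s)\|_F^2\le\frac{8s}M\|\mathbf E(:,\mathbf s)\|_F^2 .
$$

The right side has mean $8\tau_k^2$. By Minkowski's inequality, $\mathbb E[\mathbf 1_\Omega\epsilon_k^2]\le(\sqrt8+1)^2\tau_k^2\le15\tau_k^2$. Applying (2.4) conditionally on the anchors completes the proof. ∎

The bound (2.7) involves no singular value gap, no smallest singular value and no derivative of the basis. The tails $\tau_k$ belong to the FOM solution, so they do not depend on the errors of the method.

The sum in (2.4) cannot be replaced by a maximum, even for orthogonal projections. Take $n=2$, $\mathbf U_k=\mathbf e_1$ and $\mathbf a^k=\epsilon\mathbf e_2$, and let $\Phi_k$ rotate the current error onto $\mathbf e_1$. Then $\mathcal E_N^2=N\epsilon^2$.

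### 2.6. Necessity of twofold oversampling

We now show that the exponential growth in the first row of the table cannot be avoided.

**Definition 2.6 (Entry-sampling integrator).** At step $k$, an entry-sampling integrator with budget $b$ reads at most $b$ entries of $\Phi_k(\hat{\mathbf A}^k)$ and then forms $\hat{\mathbf A}^{k+1}$. Each choice may depend measurably on its random numbers and on all values read so far. Its rank, memory and arithmetic are unrestricted.

Fix $1<\alpha<2$ and $0<\eta<1$, and define

$$
\ell(\mu)=-\log(\alpha-1)-\frac{\mu-\alpha}{\alpha-1},\qquad \psi(t)=t-1+e^{-t}.
$$

The decreasing affine function $\ell$ is the tangent to $-\log(\mu-1)$ at $\alpha$. Thus $e^{-\ell(\mu)}\ge\mu-1$ for all $\mu\ge0$. The first lemma provides a basis for which no choice of rows is much better than a random choice.

**Lemma 2.7.** There are $\zeta,c_0>0$ with the following property. For all large $r$ and $n=r^2$, some $\mathbf Z\in\mathbb R^{n\times r}$ satisfies $\sigma_{\min}(\mathbf Z)^2\ge e^{-\eta}n$ and

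$$
\mathbb P\big(\mathbf g^{\mathrm T}\mathbf H_I\mathbf g\le e^{\ell(|I|/r)-2\eta-t}\big)\le e^{-c_0r\psi(t)} \tag{2.8}
$$

for every set $I$ of rows and every $t\ge0$. Here $\mathbf H_I=(\mathbf Z(I,:)^{\mathrm T}\mathbf Z(I,:)+\zeta r\mathbf I)^{-1}$ and $\mathbf g\sim\mathcal N(0,\mathbf I_r)$.

*Proof.* Put $\omega=e^{-\ell(0)}$. Choose $K\ge2$ so that $e^{-\ell(\mu)}\ge10\mu$ for $\mu\ge K$. Then choose $\zeta<1$ so small that

$$
\sqrt\zeta\le\omega,\qquad \frac{\mu+\zeta}{1-\sqrt\zeta}\le\mu+\eta\omega\quad\text{for }0\le\mu\le K .
$$

Let $r\ge1/\zeta$, and let $\mathbf Z$ have independent standard Gaussian entries and rows $\mathbf z_i^{\mathrm T}$.

*The mean trace.* Let $|I|=m=\mu r$ with $\mu\le K$, and put $\varphi=\mathbb E\operatorname{tr}\mathbf H_I$. Add one index $i$ to obtain $I'$. Then

$$
r=\zeta r\operatorname{tr}\mathbf H_{I'}+\sum_{l\in I'}\mathbf z_l^{\mathrm T}\mathbf H_{I'}\mathbf z_l .
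$$

By the Sherman–Morrison formula, $\mathbf z_i^{\mathrm T}\mathbf H_{I'}\mathbf z_i=y/(1+y)$, where $y=\mathbf z_i^{\mathrm T}\mathbf H_I\mathbf z_i$ has mean $\varphi$. Symmetry, Jensen's inequality and $\mathbf H_{I'}\preceq\mathbf H_I$ give

$$
1\le\zeta\varphi+\frac{m+1}r\,\frac\varphi{1+\varphi}.
$$

Hence either $1/\varphi\le\sqrt\zeta\le\omega$, or

$$
\frac1\varphi\le\frac{\mu+\zeta}{1-\sqrt\zeta}-1\le\mu-1+\eta\omega .
$$

In both cases $1/\varphi\le(1+\eta)e^{-\ell(\mu)}$, so $\varphi\ge e^{\ell(\mu)-\eta}$.

*Uniformity over $I$.* The gradient of $\operatorname{tr}\mathbf H_I$ with respect to $\mathbf Z(I,:)$ is $-2\mathbf Z(I,:)\mathbf H_I^2$. Its squared Frobenius norm is at most $4r(\zeta r)^{-3}$. By Gaussian concentration [22], the trace falls below its mean by more than $u$ with probability at most $e^{-u^2\zeta^3r^2/8}$. Take $u=e^{\ell(K)}(e^{-\eta}-e^{-2\eta})$. There are only $e^{O(r\log r)}$ sets with $|I|\le Kr$. Thus, with probability tending to one,

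$$
\operatorname{tr}\mathbf H_I\ge e^{\ell(|I|/r)-2\eta}\qquad\text{whenever }|I|\le Kr .
$$

Also with probability tending to one, $\|\mathbf z_i\|^2\le2r$ for all $i$ and $\sigma_{\min}(\mathbf Z)\ge\sqrt n-2\sqrt r$ [22]. Fix a matrix with these three properties.

*The lower tail.* Let $X=\sum_iw_ig_i^2$, where $\sum_iw_i=1$ and $0\le w_i\le1/D$. Concavity of the logarithm gives $\mathbb Ee^{-vX}\le(1+2v/D)^{-D/2}$ for $v\ge0$. Markov's inequality with $1+2v/D=e^t$ yields

$$
\mathbb P(X\le e^{-t})\le e^{-D\psi(t)/2}.
$$

If $|I|\le Kr$, apply this to $X=\mathbf g^{\mathrm T}\mathbf H_I\mathbf g/\operatorname{tr}\mathbf H_I$. Since $\|\mathbf H_I\|\le1/(\zeta r)$, we may take $D=\zeta re^{\ell(K)-2}$.

If $\mu=|I|/r>K$, the matrix $\mathbf Z(I,:)^{\mathrm T}\mathbf Z(I,:)$ has trace at most $2\mu r^2$. At least half of its eigenvalues are therefore at most $4\mu r$. It follows that $\mathbf g^{\mathrm T}\mathbf H_I\mathbf g\ge X/(10\mu)\ge e^{\ell(\mu)}X$, where $X$ is an average of $\lceil r/2\rceil$ independent squared Gaussians. Here we may take $D=r/2$. This proves (2.8). ∎

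The second lemma bounds what can be learned in one step. Call $\boldsymbol\xi\in\mathbb R^n$ a truncated Gaussian if it is a standard Gaussian vector conditioned on $\|\boldsymbol\xi\|^2\le n$. The conditioning event has probability at least $1/2$.

**Lemma 2.8.** Let $\mathbf b=\mathbf Z\mathbf c/\sqrt n$ with $\mathbf c\sim\mathcal N(0,\sigma^2\mathbf I_r)$. Let $\boldsymbol\xi$ be an independent truncated Gaussian, and let $d>0$. Suppose a deterministic procedure adaptively reads a set $I$ of entries of $\mathbf b+d\boldsymbol\xi/\sqrt n$ and returns $\mathbf x$. Then, for $t\ge0$,

$$
\mathbb P\Big(\|\mathbf x-\mathbf b\|^2\le\min\{d^2,\zeta r\sigma^2\}\,e^{\ell(|I|/r)-3\eta-t}\Big)\le2e^{-c_0r\psi(t)} .
$$

*Proof.* Truncation at most doubles probabilities. It therefore suffices to treat an untruncated $\boldsymbol\xi$ and prove the bound without the factor two.

Each index read is a function of earlier values. Given the indices and values, $\mathbf c$ is thus Gaussian with covariance

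$$
\big(d^{-2}\mathbf Z(I,:)^{\mathrm T}\mathbf Z(I,:)+\sigma^{-2}\mathbf I\big)^{-1}\succeq\min\{d^2,\zeta r\sigma^2\}\,\mathbf H_I .
$$

Let $\mathbf Z\hat{\mathbf c}/\sqrt n$ be the orthogonal projection of $\mathbf x$ onto the range of $\mathbf Z$. Then $\|\mathbf x-\mathbf b\|^2\ge e^{-\eta}\|\hat{\mathbf c}-\mathbf c\|^2$.

By Anderson's inequality [23], adding an independent vector to a centered Gaussian cannot increase the probability of a centered ball. Conditionally, $\|\hat{\mathbf c}-\mathbf c\|^2$ therefore stochastically dominates $\min\{d^2,\zeta r\sigma^2\}\,\mathbf g^{\mathrm T}\mathbf H_I\mathbf g$. Now apply (2.8). ∎

**Theorem 2.9.** Let $1<\alpha<2$ and $1<\lambda<1/(\alpha-1)$. There are $r_0$ and $c_1>0$ such that, for every $r\ge r_0$ and $n=r^2$, some $r$-dimensional subspace $\mathcal V\subset\mathbb R^n$ has the following property. Let $s,N\ge1$ and $\epsilon>0$. Take a randomized algorithm, which may know $\mathcal V$, of either type:

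- **(a)** an entry-sampling integrator with budget $\alpha rs$;
- **(b)** any algorithm that makes at most $\alpha r$ entry evaluations of each map $\Phi_{k,j}$, at arbitrary arguments and in any order, provided that $N\le e^{c_1r}$.

Then there is a FOM with $\rho=1$, affine in case (a), whose solution columns all stay within distance $\epsilon$ of $\mathcal V$, and for which

$$
\mathbb E\|\hat{\mathbf A}^N-\mathbf A^N\|_F^2\ge\tfrac12\big(\lambda^{N/2}-1\big)^2s\,\epsilon^2 .
$$

*Proof.* Choose $\eta$ with $5\eta\le\ell(\alpha)-\log\lambda$. Let $\mathcal V$ be the range of $\mathbf Z$, and define $\sigma$ by $\zeta r\sigma^2=\epsilon^2e^{N\ell(0)}$. We construct a random FOM. A bound on the error averaged over this FOM implies the same bound for one realization.

For every column and step, independently draw $\mathbf b^k$ as in Lemma 2.8. We omit the column index where possible.

*(a)* Fix a unit vector $\mathbf v$, and set

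$$
\mathbf a^0=0,\qquad \Phi_0(\mathbf x)=\mathbf b^1+\epsilon\mathbf Q^0\mathbf v,\qquad \Phi_k(\mathbf x)=\mathbf b^{k+1}+\mathbf Q^k(\mathbf x-\mathbf b^k)\quad(k\ge1). \tag{2.9}
$$

Whenever all $\|\mathbf Q^k\|\le1$, condition (2.2) holds with $\rho=1$, and $\|\mathbf a^k-\mathbf b^k\|\le\epsilon$ for $k\ge1$. Take the $\mathbf Q^k$ independent. Each is a Haar orthogonal matrix multiplied by an independent copy of $\|\boldsymbol\xi\|/\sqrt n$.

Put $d^0=\epsilon$ and $d^k=\|\hat{\mathbf a}^k-\mathbf b^k\|$ for $k\ge1$. Let $\mu^kr$ be the number of distinct entries of this column read at step $k$.

Condition on the algorithm's random numbers, on the data of all other columns, and on $\mathbf b^1,\dots,\mathbf b^k,\mathbf Q^0,\dots,\mathbf Q^{k-1}$. This fixes $\hat{\mathbf A}^k$. The column being read has the law of $\mathbf b^{k+1}+d^k\boldsymbol\xi/\sqrt n$. If $d^k>0$, Lemma 2.8 gives

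$$
\log(d^{k+1})^2\ge\log\min\{(d^k)^2,\zeta r\sigma^2\}+\ell(\mu^k)-3\eta-S^k,
$$

where $S^k\ge0$ and, for large $r$,

$$
\mathbb ES^k\le2\int_0^\infty e^{-c_0r\psi(t)}\,dt\le2\eta .
$$

In particular, all $d^k$ are almost surely positive. Define

$$
\Lambda^k=\log\epsilon^2+\sum_{l<k}\big(\ell(\mu^l)-3\eta-S^l\big).
$$

Our choice of $\sigma$ ensures $\Lambda^k\le\log(\zeta r\sigma^2)$ for $k\le N$. Induction then gives $\log(d^k)^2\ge\Lambda^k$.

At each step, the average of $\mu_j^k$ over the columns is at most $\alpha$. Since $\ell$ is affine and decreasing, the average of $\ell(\mu_j^k)$ is at least $\ell(\alpha)$, however the budget is distributed. By Jensen's inequality,

$$
\frac1s\sum_j\mathbb E(d_j^N)^2\ge\exp\Big(\frac1s\sum_j\mathbb E\Lambda_j^N\Big)\ge\epsilon^2e^{N(\ell(\alpha)-5\eta)}\ge\epsilon^2\lambda^N .
$$

Minkowski's inequality and $\|\mathbf a_j^N-\mathbf b_j^N\|\le\epsilon$ give the claim.

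*(b)* Let $R_k=\epsilon\lambda^{k/2}$, and let the $\boldsymbol\xi^k$ be independent truncated Gaussians. Set $\mathbf a^0=0$, $\Phi_0(\mathbf x)=\mathbf b^1+\epsilon\boldsymbol\xi^0/\sqrt n$, and

$$
\Phi_k(\mathbf x)=\mathbf b^{k+1}+\min\{\|\mathbf x-\mathbf b^k\|,R_k\}\,\boldsymbol\xi^k/\sqrt n\qquad(k\ge1).
$$

These maps are nonexpansive, and again $\|\mathbf a^k-\mathbf b^k\|\le\epsilon$.

Fix a column. Consider a modified run in which every evaluation of its map $\Phi_k$ is answered from $\mathbf b^{k+1}+R_k\boldsymbol\xi^k/\sqrt n$, whatever the argument. Condition on everything except $(\mathbf b^{k+1},\boldsymbol\xi^k)$. Each argument submitted to $\Phi_{k+1}$ is then computed from at most $\alpha r$ entries of that vector. The same holds for the output column when $k+1=N$.

By Lemma 2.8 with $t=2\eta$, any one of these vectors lies within $R_{k+1}$ of $\mathbf b^{k+1}$ with probability at most $2e^{-c_0r\psi(2\eta)}$. There are at most $2rN$ such vectors. Take $c_1=c_0\psi(2\eta)/2$. For large $r$, with probability at least $1/2$, none of them lies in its ball. On that event the modified run coincides with the true run, and the error in this column is at least $R_N-\epsilon$. Summing over the columns completes the proof. ∎

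The rate is sharp. Given $\mathcal V$ and $m=\lfloor\alpha r\rfloor$ rows, Lemma 2.2 provides variance at most $1/(\alpha-1)$. Theorem 2.4 then bounds the mean-square error by $2N^2(\alpha-1)^{-N}s\epsilon^2$.

At fixed rank $r$, the cross-oversampled integrator of [2] reads at most $rs+rn+m_rm_c$ entries per step, where $m_r$ and $m_c$ count the extra row and column indices. If $m_c=o(s)$, this is below $\alpha rs$ for any $\alpha>1$ once $s$ is large. Its worst-case amplification per step in that regime is therefore unbounded as $r\to\infty$, for every rule of index selection.

This does not contradict the accurate computations reported in [2]. Our worst-case maps are dense, time-dependent and far from the identity. In (2.6), a variance above one multiplies only the part of the update that leaves the subspace, and this part can be very small for well-resolved dynamics.

## 3. Demonstration Cases

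The cases in this section are analytical. We report no numerical experiments.

### 3.1. Stochastic Allen–Cahn Equation

Consider $v_t=\kappa v_{xx}+g(v)$, where $g(v)=v-v^3$, with periodic boundary conditions and random initial data. Let $B\ge1$ bound the absolute values of the entries of $\mathbf A^0$. Continue $g$ linearly outside $[-B,B]$, so that $1-3B^2\le g'\le1$. Use central differences and explicit Euler steps with

$$
\Delta t\,(2\kappa/\Delta x^2+3B^2)\le1 .
$$

The Jacobian of a step is symmetric and entrywise nonnegative, with row sums at most $1+\Delta t$. The step is therefore monotone, and it preserves $[-B,B]^n$ because $g(B)\le0\le g(-B)$. Thus the continuation does not change the FOM solution. Moreover, (2.2) holds with $\rho=1+\Delta t$.

For $T=N\Delta t$, Theorem 2.5(a) and the explicit projector of Lemma 2.3 give

$$
\mathbb E\big[\mathbf 1_\Omega\|\hat{\mathbf A}^N-\mathbf A^N\|_F^2\big]\le30\,e^{2T}\sum_{k=1}^N\tau_k^2 .
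$$

The constant in front of the sum is independent of the mesh, although the Lipschitz constant of the right-hand side grows like $\Delta x^{-2}$. If the tails decay geometrically in $r$, uniformly in time, the sum over steps is offset by $O(\log N)$ additional modes.

### 3.2. Deterministic Sampling

The next result covers DEIM, maximum-volume selection and deterministic adaptive oversampling.

**Proposition 3.1.** Let $0<\theta<1$. For every deterministic entry-sampling integrator with budget $\theta ns$, there is an affine FOM with $\rho=1$, whose solution columns stay within $\epsilon$ of a fixed line, such that

$$
\|\hat{\mathbf A}^N-\mathbf A^N\|_F\ge(\theta^{-N/2}-1)\sqrt s\,\epsilon .
$$

*Proof.* Run the integrator and answer zero to every query. This fixes all states and the sets $I_j^k$ of entries read. We construct a FOM of the form (2.9) that is consistent with these answers, keeping the notation $d^k$.

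For one column with $I=I^k\ne\emptyset$, set $\mathbf b^{k+1}=\pm d^k|I|^{-1/2}(1,\dots,1)^{\mathrm T}$. One of the signs gives

$$
d^{k+1}\ge\|\mathbf b^{k+1}\|=d^k\sqrt{n/|I|}.
$$

The vector equal to $-\mathbf b^{k+1}$ on $I$ and zero elsewhere has norm $d^k$. Let $\mathbf Q^k$ be an orthogonal matrix that maps $\hat{\mathbf a}^k-\mathbf b^k$, or $\epsilon\mathbf v$ when $k=0$, to this vector. All entries read are then zero.

If some $I_j^k$ is empty, $\mathbf b_j^{k+1}$ can be taken arbitrarily large, and the claim follows. Otherwise, two applications of the arithmetic-geometric mean inequality give

$$
\frac1s\sum_j(d_j^N)^2\ge\epsilon^2\prod_{k,j}\big(n/|I_j^k|\big)^{1/s}\ge\epsilon^2\theta^{-N}.
$$

The triangle inequality completes the proof. ∎

### 3.3. SVD Truncation

Truncating every update by the SVD is the usual reference for CUR integrators. It reads all entries, but it takes its basis from the perturbed solution.

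**Proposition 3.2.** For every $R\ge1$ there is an affine FOM with $\rho=1$ and $s=2R$, whose solution columns stay within $\epsilon$ of a fixed line, on which rank-$R$ SVD truncation has error at least

$$
\Big(\big(1+\tfrac1{2R}\big)^{N/2}-1\Big)\sqrt s\,\epsilon .
$$

On the same FOM, Algorithm 1 with $r=1$, one anchor and the two-row projector of Lemma 2.2 has mean-square error at most $8Ns\epsilon^2$.

*Proof.* Let $n=R+1$ and $d^k=\epsilon(1+\frac1{2R})^{k/2}$. Let $\mathbf D$ have columns $\mathbf e_1,\mathbf e_1,\dots,\mathbf e_R,\mathbf e_R$. In (2.9), take

$$
\mathbf b_j^{k+1}=(-1)^j(2R)^{-1/2}d^k\,\mathbf e_{R+1}.
$$

Assume inductively that $\|\hat{\mathbf a}_j^k-\mathbf b_j^k\|=d^k$. Let $\mathbf Q_j^k$ be an orthogonal matrix that maps this difference, or $\epsilon\mathbf v$ when $k=0$, to $d^k\mathbf D(:,j)$.

The update is then $[\mathbf b_1^{k+1},\dots,\mathbf b_s^{k+1}]+d^k\mathbf D$. The two terms have orthogonal row spaces and orthogonal column spaces. The first has the single nonzero singular value $d^k$, and the second has $R$ singular values equal to $\sqrt2\,d^k$. Truncation therefore returns $d^k\mathbf D$, whose columns are at distance $d^{k+1}$ from the $\mathbf b_j^{k+1}$. This proves the first claim.

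Every $\mathbf a_j^k$ lies within $2\epsilon$ of the anchor column or its negative. The second claim follows from (2.4) with $\gamma=1/2$. ∎

## 4. Conclusions

A single rank-$r$ cross approximation uses about $r$ entries per column. For independent samples, keeping such approximations stable over many steps requires, in the worst case and at large rank, twice as many. With $2r$ random rows and enough anchor columns, the stability of the FOM and the singular value decay of its solution are sufficient for an error bound.

Three limitations remain. We have an efficient sampler for $14r$ rows but not for $2r$. The upper bounds use the independence of the columns, and the number of anchors can be large for highly coherent solutions. The lower bounds use dense maps, so a local stencil or other known structure may permit fewer evaluations.

## 5. Appendix

### 5.1. Proof of Lemma 2.2

If $m\ge n$, take $\mathcal P=\Pi$. Otherwise put $q=m-r$.

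*A law for a given residual covariance.* Let $\mathbf W$ be positive definite on the orthogonal complement of the range of $\mathbf U$. Write $\mathbf W=\mathbf F\mathbf F^{\mathrm T}$, where the columns $\mathbf f_1,\dots,\mathbf f_{n-r}$ form an orthogonal basis of that complement. Let $\mathsf e_i$ be the $i$th elementary symmetric polynomial in the numbers $\|\mathbf f_l\|^2$.

Fix a column $\mathbf u_a$ of $\mathbf U$, and let $\mathbf U_{-a}$ contain the other columns. For a set $\mathbf p$ of $m$ rows and a set $T$ of $q$ columns of $\mathbf F$, define

$$
[\mathbf x]_{\mathbf p,T}=\det\big([\mathbf U_{-a},\mathbf x,\mathbf F(:,T)](\mathbf p,:)\big),\qquad
\beta_{\mathbf p}(\mathbf x,\mathbf y)=\sum_T[\mathbf x]_{\mathbf p,T}[\mathbf y]_{\mathbf p,T}.
$$

The number $D_{\mathbf p}=\beta_{\mathbf p}(\mathbf u_a,\mathbf u_a)$ does not depend on $a$. The Cauchy–Binet formula and orthogonality give

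$$
\sum_{\mathbf p}\beta_{\mathbf p}(\mathbf u_a,\mathbf x)=\mathsf e_q\,\mathbf u_a^{\mathrm T}\mathbf x . \tag{5.1}
$$

In particular, $D_{\mathbf p}/\mathsf e_q$ is a probability distribution. Draw $\mathbf p$ from it, and set

$$
h_a(\mathbf x)=\beta_{\mathbf p}(\mathbf u_a,\mathbf x)/D_{\mathbf p},\qquad \mathcal P\mathbf x=\sum_{a=1}^rh_a(\mathbf x)\,\mathbf u_a ,
$$

where each $h_a$ uses the form $\beta_{\mathbf p}$ belonging to $a$. This map reads only $\mathbf x(\mathbf p)$. We have $h_a(\mathbf u_a)=1$. For $a'\ne a$, we have $h_a(\mathbf u_{a'})=0$ because a column is repeated. Thus $\mathcal P\mathbf U=\mathbf U$. Terms with $D_{\mathbf p}=0$ vanish in (5.1), so $\mathbb E\mathcal P=\Pi$.

To compute the variance, suppose $D_{\mathbf p}>0$. Then $\mathbf U_{-a}(\mathbf p,:)$ has full column rank. Row reduction gives $\mathbf N\in\mathbb R^{(q+1)\times m}$ such that

$$
\det[\mathbf U_{-a}(\mathbf p,:),\mathbf X]=\det(\mathbf N\mathbf X)\qquad\text{for all }\mathbf X\in\mathbb R^{m\times(q+1)}.
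$$

Write $\tilde{\mathbf x}=\mathbf N\mathbf x(\mathbf p)$ and $\boldsymbol\Gamma=\sum_l\tilde{\mathbf f}_l\tilde{\mathbf f}_l^{\mathrm T}$. Expanding $\det(\boldsymbol\Gamma+\tilde{\mathbf x}\tilde{\mathbf y}^{\mathrm T})$ by the Cauchy–Binet formula and by the matrix determinant lemma shows that

$$
\beta_{\mathbf p}(\mathbf x,\mathbf y)=\tilde{\mathbf x}^{\mathrm T}\operatorname{adj}(\boldsymbol\Gamma)\,\tilde{\mathbf y}.
$$

Consequently,

$$
\sum_lh_a(\mathbf f_l)^2=\frac{\tilde{\mathbf u}_a^{\mathrm T}\operatorname{adj}(\boldsymbol\Gamma)\,\boldsymbol\Gamma\operatorname{adj}(\boldsymbol\Gamma)\,\tilde{\mathbf u}_a}{D_{\mathbf p}^2}=\frac{\det\boldsymbol\Gamma}{D_{\mathbf p}} .
$$

Again by Cauchy–Binet,

$$
\det\boldsymbol\Gamma=\sum_{|T'|=q+1}\det\big([\mathbf U_{-a},\mathbf F(:,T')](\mathbf p,:)\big)^2,
$$

and the right side sums to $\mathsf e_{q+1}$ over all $\mathbf p$. Since $(q+1)\mathsf e_{q+1}\le\mathsf e_1\mathsf e_q$, summing over $a$ yields

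$$
\mathbb E\operatorname{tr}(\mathcal P\mathbf W\mathcal P^{\mathrm T})\le r\,\frac{\mathsf e_{q+1}}{\mathsf e_q}\le\gamma\operatorname{tr}\mathbf W . \tag{5.2}
$$

*One law for all residuals.* Consider all finitely supported laws of $m$-row maps with $\mathcal P\mathbf U=\mathbf U$ and $\mathbb E\mathcal P=\Pi$. Let $\mathcal K$ be the set of symmetric operators on the complement that dominate the compression of $\mathbb E\mathcal P^{\mathrm T}\mathcal P$ for one such law. Mixing laws shows that $\mathcal K$ is convex.

Suppose that $\gamma\mathbf I$ is not in its closure. Then some symmetric $\mathbf W$ satisfies

$$
\inf_{\mathbf K\in\mathcal K}\operatorname{tr}(\mathbf W\mathbf K)>\gamma\operatorname{tr}\mathbf W .
$$

Since $\mathcal K$ is closed under adding positive semidefinite operators, $\mathbf W\succeq0$. Since every $\mathbf K\in\mathcal K$ is positive semidefinite, the strict inequality survives adding a small positive multiple of $\mathbf I$ to $\mathbf W$. This contradicts (5.2). Hence there are sampling projectors with variances decreasing to $\gamma$.

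In each of these, replace $\mathbf B$ by its conditional mean $\mathbf B_{\mathbf p}$ given $\mathbf p$. This preserves (2.1). If $\pi_{\mathbf p}$ is the probability of $\mathbf p$, the numbers $\pi_{\mathbf p}\|\mathbf B_{\mathbf p}\|_F^2$ are uniformly bounded. Pass to a subsequence along which every $\pi_{\mathbf p}$ converges, and along which $\mathbf B_{\mathbf p}$ converges whenever that limit is positive. For the remaining $\mathbf p$, we have $\pi_{\mathbf p}\mathbf B_{\mathbf p}\to0$. The limiting law satisfies (2.1) with $\gamma=r/(m-r+1)$. ∎
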